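\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\begin{document}
\title{Symmetric Equilibria in Announcement Games: How to Order System Losses with One Substitution and One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How to Order System Losses in Announcement Games}
\institute{}
\maketitle

\begin{abstract}
In the announcement game of Liu and Zeng, an aggregator may publish an invalid block, and each of $n$ validators with equal deposits either verifies it or free-rides. Their main theorem concerns equilibria in which the aggregator randomizes, $k$ validators randomize with a common probability, and the others free-ride. It determines which $k$ occur and asserts that the system loss grows with $k$. Their argument rests on three inequalities whose proofs are omitted. We give a short, complete proof from one change of variables and one use of H\"older's inequality for two terms. We also make two necessary corrections to the statement: the verification cost must be small enough for the stated attack probability to be below one, and the equilibria with $k=1$ and $k=2$ tie at one boundary value of the parameters.

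\keywords{Optimistic Rollup \and Announcement Game \and Equilibrium.}
\end{abstract}

\section{Introduction}
In an announcement game, a public claim takes effect unless somebody refutes it in time. Checking the claim is costly and pays off only when the claim is false, so each observer is tempted to leave the work to the others. Optimistic Rollups secure Layer-2 blocks in this way. The game has two roles:
\begin{itemize}
    \item \textbf{Aggregator}: publishes a block, and \emph{attacks} by publishing an invalid one.
    \item \textbf{Validator}: either pays to check the block and challenges it if it is invalid (\emph{verifier}), or accepts it unchecked (\emph{free-rider}).
\end{itemize}
The system suffers a loss when an attack meets no verifier.

Liu and Zeng~\cite{LZ} study this game with $n$ validators and a fixed deposit. Their Main Theorem~\cite[Theorem~3]{LZ} treats the symmetric case, where the aggregator randomizes, $k$ validators randomize with a common probability, and the rest free-ride. It says that the possible values of $k$ form an interval $m,\dots,n$, found by comparing one parameter $R$ with thresholds $\Gamma_1,\Gamma_2,\dots$, and that the loss increases along this interval. Their argument derives the equilibrium conditions from binomial sums and introduces a second sequence of thresholds $\Delta_k$. It then appeals to three lemmas: $\Gamma_k$ increases, $\Delta_k$ increases, and $\Gamma_k<\Delta_k$. These lemmas carry the difficulty, and their proofs are left out of~\cite{LZ}.

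Our proof starts from the question of what happens to a validator's incentive to verify when one more rival starts verifying with probability $\theta$. The change is linear in $\theta$ and has the sign of $R-\Gamma_k$. One value of $\theta$ tests whether a free-rider wants to deviate. Another value, combined with H\"older's inequality, compares the equilibria with $k$ and $k+1$ randomizing validators. Thus the condition for an equilibrium to exist also orders the losses.

Our contributions are as follows:
\begin{enumerate}
\item A self-contained proof of the Main Theorem, in the corrected form below, from two lemmas of a few lines each. It uses no binomial sums and has no need for the monotonicity of $\Delta_k$.
\item Two corrections that cannot be avoided. Existence requires the attack probability stated for $k=n$ to be below one, which is a bound on the verification cost. Also, at $R=1/2$ the losses for $k=1$ and $k=2$ are equal. All the other inequalities are strict, as claimed in~\cite{LZ}.
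\end{enumerate}

\section{Related Works}
Luu et al.~\cite{Luu} named the weak incentive to check computations on a blockchain the verifier's dilemma. It is close in spirit to Diekmann's volunteer's dilemma~\cite{Diekmann}. Li~\cite{Li} and Landis~\cite{Landis} analyze the incentives of aggregators and validators in optimistic rollups. Mamageishvili and Felten~\cite{MF} compute the fully mixed symmetric equilibrium of a similar game, and their Proposition~2 states that the probability of a false claim rises with the number of validators. That statement compares games of different sizes, while the theorem considered here compares equilibria of a single game. The closest work is that of Liu and Zeng~\cite{LZ}, to whom the model, the equilibrium formulas, the thresholds $\Gamma_k$ and the theorem are due. We know of no other proof of their theorem, nor of a published proof of the three omitted lemmas.

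Our tools are classical. Writing $\mathbb E[1/(N+1)]$ as the integral of a generating function is the method of Chao and Strawderman~\cite{CS}. Comparing unequal Bernoulli trials with equal ones is an idea familiar from Hoeffding~\cite{Hoeffding}. He holds the mean fixed, whereas we hold fixed the probability of no success. The comparison then needs only H\"older's inequality~\cite[Chapter~II]{HLP}: for positive $x_1,x_2,y_1,y_2$ and $0<\lambda<1$,
\begin{equation}\label{holder}
x_1^{1-\lambda}y_1^{\lambda}+x_2^{1-\lambda}y_2^{\lambda}\le (x_1+x_2)^{1-\lambda}(y_1+y_2)^{\lambda},
\end{equation}
with equality only if $x_2/x_1=y_2/y_1$.

\section{Model}
We recall the fixed-deposit game of~\cite[Section~4.3]{LZ}. One aggregator and $n\ge2$ validators choose their actions simultaneously and independently.

\subsection{Parameters}
The parameters are listed in Table~\ref{table:notation}. We take $S,T,C>0$, $B,V\ge0$ and $\delta,f_p\in[0,1]$, and keep the standing assumptions of~\cite{LZ} throughout.

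\begin{table}[ht]
\centering
\caption{Parameters of the game.}\label{table:notation}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$Z$ & Aggregator's payoff from an undetected attack\\
$B$ & Aggregator's reward for a valid block\\
$S$, $V$ & Deposits of the aggregator and of each validator\\
$T$ & Reward divided among the validators when a block is finalized\\
$C$ & Cost of verifying\\
$\delta$ & Fraction of $S$ divided among the verifiers who catch an attack\\
$f_p$ & Fraction of $V$ that a free-rider loses when an attack is caught\\
\hline
\end{tabular}
\end{table}

\begin{assumption}
$\delta S>T$ and $Z>B$.
\end{assumption}

\subsection{Payoff Matrix}
The payoffs are given in Table~\ref{table:payoff}. The \emph{system loss} $\mathcal L$ is $Z$ times the probability that the aggregator attacks and nobody verifies.

\begin{table}[ht]
\centering
\caption{Payoffs when $j$ validators verify.}\label{table:payoff}
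\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
 & No attack & Attack, $j=0$ & Attack, $j\ge1$\\
\hline
Aggregator & $B$ & $Z$ & $-S$\\
Free-rider & $T/n$ & $T/n$ & $-f_pV$\\
Verifier & $T/n-C$ & -- & $\delta S/j-C$\\
\hline
\end{tabular}
\end{table}

\section{Equilibrium Analysis}
This section states the lemmas and the theorem. Their full proofs are in the Appendix.

\subsection{The Symmetric Case}
\begin{definition}\label{def:ne}
For $1\le k\le n$, a \emph{$k$-NE} is a Nash equilibrium in which the aggregator attacks with a probability $\beta\in(0,1)$, $k$ validators verify with a common probability $\alpha\in(0,1)$, and the other $n-k$ validators free-ride. We identify equilibria that differ only by relabeling the validators.
\end{definition}

As in~\cite{LZ}, the aggregator is taken to randomize. Proposition~\ref{prop:mixed} justifies this.

\begin{definition}\label{def:var}
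Let
\[
A=\frac{B+S}{Z+S}\in(0,1),\qquad R=\frac{T/n+f_pV}{\delta S}>0,\qquad \Gamma_0=0,
\]
and for $k\ge1$ let
\begin{gather*}
\alpha_k=1-A^{1/k},\qquad P_k=\frac{1-A}{k\alpha_k},\qquad Q_k=\frac{A}{1-\alpha_k},\\
G_k=\delta S\,(P_k-RQ_k)+f_pV,\qquad
\Gamma_k=\left[\frac{1/A-1}{k(k+1)}-\frac{\alpha_k}{k+1}\right]\frac{1-\alpha_k}{\alpha_k^2}.
\end{gather*}
\end{definition}

This is the notation of~\cite{LZ}, with $G_k$ abbreviating the denominator of their attack probability.

Fix a validator. Suppose that its rivals verify with probabilities $a_i$, and let $N$ be the number who do. Its \emph{rival polynomial}
\[
F(s)=\mathbb E\,(1-s)^N=\prod_i(1-a_is)
\]
satisfies $\int_0^1F(s)\,ds=\mathbb E[1/(N+1)]$ and $F(1)=\Pr(N=0)$. Under an attack, verifying therefore earns $\delta S\int_0^1F(s)\,ds-C$ in expectation, and free-riding earns $F(1)T/n-(1-F(1))f_pV$. Without an attack, verifying earns $C$ less than free-riding. So the expected advantage of verifying is $\beta g(F)-C$, where the \emph{gain} is
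\begin{equation}\label{gain}
g(F)=\delta S\left(\int_0^1F(s)\,ds-R\,F(1)\right)+f_pV.
\end{equation}
Put $F_k(s)=(1-\alpha_ks)^{k-1}$. Then $\int_0^1F_k(s)\,ds=P_k$ and $F_k(1)=Q_k$, so $g(F_k)=G_k$.

\begin{lemma}\label{lem:gamma}
For $k\ge1$ we have $\int_0^1sF_k(s)\,ds=Q_k\Gamma_k$. Moreover,
\[
\tfrac12=\Gamma_1<\Gamma_2<\Gamma_3<\cdots.
\]
\end{lemma}

One more rival, verifying with probability $\theta$, multiplies the rival polynomial by $1-\theta s$. By Eq.~(\ref{gain}) and Lemma~\ref{lem:gamma},
\begin{equation}\label{key}
g\big((1-\theta s)F_k\big)=G_k-\theta\,\delta S\,Q_k\,(\Gamma_k-R).
\end{equation}
This identity gives both the free-riders' equilibrium condition and the next lemma.

\begin{lemma}\label{lem:gain}
If $k\ge1$ and $R\le\Gamma_k$, then $G_{k+1}\le G_k$. Equality holds exactly when $k=1$ and $R=\frac12$.
\end{lemma}

\begin{theorem}[Main Theorem]\label{thm:main}
An $n$-NE exists if and only if $C<G_n$. Assume that $C<G_n$.
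\begin{enumerate}
\item If $\Gamma_{m-1}<R\le\Gamma_m$ with $0<m<n$, then a $k$-NE exists exactly for $k=m,\dots,n$. If $R>\Gamma_{n-1}$, it exists only for $k=n$. Each $k$-NE is unique, with verification probability $\alpha_k$ and attack probability
\[
\beta_k=\frac{C}{G_k}=\frac{C}{P_k\delta S-Q_k(f_pV+T/n)+f_pV}.
\]
\item In the first case, the attack probabilities and the system losses $\mathcal L_k$ satisfy
\[
\beta_m<\beta_{m+1}<\dots<\beta_n,\qquad \mathcal L_m<\mathcal L_{m+1}<\dots<\mathcal L_n,
\]
with one exception: if $R=\frac12$, so that $m=1$, the first inequality of each chain is an equality.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
Indifference determines $\alpha_k$ and $\beta_k$. By Eq.~(\ref{key}) with $\theta=\alpha_k$, free-riding is a best response exactly when $R\le\Gamma_k$. By Lemma~\ref{lem:gamma} this means $k\ge m$, and Lemma~\ref{lem:gain} then orders the $\beta_k$. The Appendix gives the details.
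\end{proof}

\subsection{The Boundary Cases}
Theorem~\ref{thm:main} lists the same equilibria as~\cite[Theorem~3]{LZ} (the list has $n-m+1$ members, although it is counted there as $n-m$). It differs from that statement in two respects, and both are forced.

\subsubsection{The cost bound} In~\cite{LZ} the $n$-NE is said always to exist, but no bound is placed on $C$. Our condition $C<G_n$ says only that their attack probability $\beta_n$ is below one. It holds for all small $C$, since $F_n(s)\ge F_n(1)$ gives $P_n\ge Q_n$ and hence $G_n\ge(\delta S-T/n)Q_n>0$.

\subsubsection{The tie} Take $n=2$, $Z=16$, $S=4$, $T=2$ and $B=C=\delta=f_p=V=1$. Then $A=1/4$, $R=1/2$ and $G_1=G_2=3$. The $1$-NE and the $2$-NE both have attack probability $1/3$ and loss $4/3$. The discrepancy comes from~\cite[Lemma~6]{LZ}, which asserts that $\Gamma_k<\Delta_k$ for $\Delta_k=(P_k-P_{k+1})/(Q_k-Q_{k+1})$. In fact $\Gamma_1=\Delta_1=1/2$ for every $A$.

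\subsubsection{Pure strategies of the aggregator} These are excluded in~\cite[Proposition~1]{LZ}. That exclusion presupposes $C<G_1=\delta S-T/n$, since otherwise a sure attack against $n$ free-riders is an equilibrium. With this bound added, the requirement $0<\beta<1$ can be dropped from Definition~\ref{def:ne}. The proof of Theorem~\ref{thm:main} does not use this fact.

\begin{proposition}\label{prop:mixed}
Let $C<\min(G_1,G_n)$. In every Nash equilibrium where $k\ge1$ validators verify with a common probability $\alpha\in(0,1)$ and the others free-ride, the attack probability satisfies $0<\beta<1$.
\end{proposition}

\section{Suggestion}
The boundary cases refine two of the design suggestions in~\cite{LZ}.

\subsubsection{Keep $C$ below $\min(G_1,G_n)$} The cost affects which equilibria exist, as well as their losses. If $C\ge G_n$ there is no $n$-NE, and if $C\ge G_1$ there is an equilibrium with the largest possible loss $Z$.

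\subsubsection{Keep $R$ strictly below $1/2$} If $C<G_n$ and $R<1/2$, the $1$-NE exists and has a strictly smaller loss than every other $k$-NE of the same game. At $R=1/2$ it still exists, but is no better than the $2$-NE.

\section*{Appendix}
\subsubsection{The proof of Lemma~\ref{lem:gamma}}
\begin{proof}
Substitute $z=(1-\alpha_ks)^k$, so that $s=(1-z^{1/k})/\alpha_k$ and $dz=-k\alpha_kF_k(s)\,ds$. This gives
\begin{equation}\label{subst}
\frac1{Q_k}\int_0^1sF_k(s)\,ds=\frac1A\cdot\frac{1-\alpha_k}{(k\alpha_k)^2}\cdot\int_A^1k\,(1-z^{1/k})\,dz.
\end{equation}
The last integral equals $k(1-A-kA\alpha_k)/(k+1)$, so the right side is $\Gamma_k$. For $k=1$ the left side is $1/2$.

Both factors on the right that depend on $k$ are positive and strictly increasing in $k$. Indeed,
\[
\frac{k\alpha_k}{\sqrt{1-\alpha_k}}=k\big(A^{-1/(2k)}-A^{1/(2k)}\big)=\int_0^{\ln(1/A)}\cosh\frac{r}{2k}\,dr
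\]
strictly decreases in $k$, while $k(1-z^{1/k})=\int_z^1w^{1/k-1}\,dw$ strictly increases in $k$ for $0<z<1$. \qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:gain}}
\begin{proof}
Let $\theta=1-A^{1/(k(k+1))}$. Then $0<\theta<\alpha_k$ and
\begin{equation}\label{match}
(1-\alpha_{k+1})^k=(1-\alpha_k)^{k-1}(1-\theta),
\end{equation}
because $\frac{k}{k+1}=\frac{k-1}{k}+\frac1{k(k+1)}$. We claim that
\begin{equation}\label{compare}
F_{k+1}(s)\le(1-\theta s)F_k(s)\qquad(0<s<1),
\end{equation}
with equality for $k=1$ and strict inequality for $k\ge2$. For $k=1$ this holds because $\theta=\alpha_2$. For $k\ge2$, apply Eq.~(\ref{holder}) with
\[
\lambda=1/k,\qquad x_1=y_1=1-s,\qquad x_2=s(1-\alpha_k),\qquad y_2=s(1-\theta).
\]
By Eq.~(\ref{match}) and $\theta\ne\alpha_k$, we get $1-\alpha_{k+1}s<(1-\alpha_ks)^{1-1/k}(1-\theta s)^{1/k}$. Taking $k$-th powers proves the claim.

By Eq.~(\ref{match}), the two sides of Eq.~(\ref{compare}) agree at $s=1$. Hence Eqs.~(\ref{gain}) and~(\ref{key}) give
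\[
G_{k+1}=g(F_{k+1})\le g\big((1-\theta s)F_k\big)=G_k-\theta\,\delta S\,Q_k(\Gamma_k-R)\le G_k.
\]
The first inequality is an equality exactly when $k=1$, and the second exactly when $R=\Gamma_k$. Since $\Gamma_1=1/2$, the lemma follows. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}
A profile of the form in Definition~\ref{def:ne} is an equilibrium exactly when the following three conditions hold.
\begin{itemize}
\item The aggregator is indifferent: $(1-\alpha)^k(Z+S)-S=B$, that is, $\alpha=\alpha_k$.
\item Each randomizing validator, whose rival polynomial is then $F_k$, is indifferent: $\beta G_k=C$.
\item If $k<n$, each free-rider, whose rival polynomial is $(1-\alpha_ks)F_k$, has no profitable deviation: $\beta g((1-\alpha_ks)F_k)\le C=\beta G_k$. By Eq.~(\ref{key}), this means $R\le\Gamma_k$.
\end{itemize}
So a $k$-NE exists if and only if $C<G_k$ and either $k=n$ or $R\le\Gamma_k$. It is then unique, with $\beta_k=C/G_k$ and $\mathcal L_k=\beta_kAZ$. This settles $k=n$.

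Now assume $C<G_n$. If $R>\Gamma_{n-1}$, Lemma~\ref{lem:gamma} rules out every $k<n$. If $\Gamma_{m-1}<R\le\Gamma_m$ with $0<m<n$, it shows that $R\le\Gamma_k$ exactly for $k\ge m$. Lemma~\ref{lem:gain} then gives
\[
G_m\ge G_{m+1}\ge\dots\ge G_n>C,
\]
where every inequality is strict, except that $G_1=G_2$ when $R=1/2$. Thus a $k$-NE exists exactly for $m\le k\le n$, and the $\beta_k$ and $\mathcal L_k$ are ordered as stated. \qed
\end{proof}

\subsubsection{The proof of Proposition~\ref{prop:mixed}}
\begin{proof}
If $\beta=0$, verifying is strictly worse than free-riding, contrary to $\alpha>0$. Suppose that $\beta=1$. Attacking is then a best response, so $\alpha\le\alpha_k$. For $0\le a<1$ and $j\ge1$, put
\[
H(a)=g\big((1-as)^{k-1}\big),\qquad \gamma_j(a)=\int_0^1s\left(\frac{1-as}{1-a}\right)^{j-1}ds.
\]
Each $\gamma_j$ is nondecreasing, and $\gamma_k(\alpha_k)=\Gamma_k$ by Lemma~\ref{lem:gamma}. The randomizing validators are indifferent, so $H(\alpha)=C$.

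If $k<n$, a free-rider's gain is $H(\alpha)-\alpha\,\delta S(1-\alpha)^{k-1}(\gamma_k(\alpha)-R)$, and it is at most $C$. Hence $R\le\gamma_k(\alpha)\le\Gamma_k$, and Lemmas~\ref{lem:gamma} and~\ref{lem:gain} give $G_k\ge G_n$. The last inequality also holds for $k=n$.

For $k=1$ the function $H$ is constant. For $k\ge2$,
\[
H'(a)=\delta S\,(k-1)(1-a)^{k-2}\big(R-\gamma_{k-1}(a)\big),
\]
which can change sign only from positive to negative. In both cases $H$ attains its minimum over $[0,\alpha_k]$ at an endpoint. Since $H(0)=G_1$ and $H(\alpha_k)=G_k$, we obtain $C=H(\alpha)\ge\min(G_1,G_n)>C$, a contradiction. \qed
\end{proof}

\end{document}
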